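# A Converse to Afriat's Theorem: Sign Invariance, Rationality, and the Houtman–Maks Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether consumer data are consistent with utility maximization depends only on the signs of the revealed preference matrix. We ask which other theories of demand share this property. A theory is any nonempty set of continuous, single-valued, budget-exhausting demand functions, tested on finite datasets with distinct bundles. With three or more goods, if consistency depends only on the sign pattern, zeros included, then the theory accepts one of exactly four classes of datasets. All four arise from maximizing a strictly concave utility on the budget hyperplane. The utility is increasing, decreasing, either of these, or unrestricted. Thus rationality follows from sign invariance, although not even the weak axiom is assumed. For data without ties on two or more goods, we prove two further results. A sign-invariant theory either agrees with utility maximization or accepts arbitrarily large datasets in which every pair violates the weak axiom. Finally, sign invariance and three elementary axioms characterize the Houtman–Maks index.

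## 1. Introduction

Revealed preference theory began as an attempt to describe consumers without reference to utility. Samuelson (1938) proposed the weak axiom (WARP), and Houthakker (1950) the strong axiom (SARP). Afriat (1967) and Varian (1982) showed that the generalized axiom (GARP) is the exact test of utility maximization on finite data. All three axioms record whether one chosen bundle cost less than, as much as, or more than another. They ignore the size of the difference.

He and Hu (2026a) turn this feature into a computational tool. They prove that Afriat's inequalities remain an exact test when the revealed preference matrix is replaced by any matrix with the same signs. A suitable replacement removes the multipliers and gives a compact integer program for the index of Houtman and Maks (1985). Their theorem invites a converse question:

$$\textit{Which theories of demand have an exact test that uses only the sign pattern?}\tag{1}$$

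One might expect many. With three or more goods, the shortest revealed preference cycle of a demand function can be arbitrarily long (Gale 1960, Shafer 1977, Peters and Wakker 1996). Infinitely many sign-based axioms therefore lie between WARP and SARP. Aguiar et al. (2025) rationalize the weak axiom and study its strengthenings, and they note that the rationalizing preferences may leave demand empty at a new budget. These works start from particular axioms. Question (1) starts from none.

We answer it for continuous, single-valued demand on at least three goods, tested on datasets with distinct bundles (Theorem 1). There are exactly four tests. Each is a strict version of Afriat's inequalities, with multipliers that are all positive, all negative, all of one sign, or of arbitrary signs. The result resembles the theorem of Wilson (1972) in social choice, where an invariance condition leaves only dictatorship, inverse dictatorship and the null rule. Here, however, transitivity is a conclusion. The fourth test describes a consumer who may have a bliss point. It is related to the peak-oriented model of Seror (2026) and He and Hu (2026b), but lacks their coordinatewise restriction.

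Theorem 1 uses invariance on patterns that contain zeros. For data without ties on at least two goods, we prove a dichotomy that does not (Theorem 2). In that setting we also characterize the Houtman–Maks (HM) index (Theorem 3). Apesteguia and Ballester (2015) axiomatize inconsistency indices for choice from finite sets of alternatives. Our axioms concern linear budgets and mention neither preferences nor long cycles.

Section 2 gives the definitions. Section 3 states and proves the classification. Section 4 treats data without ties and the HM index.

## 2. Preliminaries

There are $m$ goods, and expenditure is normalized to one. A *budget* is a vector $p\in P:=\mathbb R^m_{>}$, with hyperplane $L(p):=\{q\in\mathbb R^m\mid p\cdot q=1\}$. An *observation* is a pair $(p,q)$ with $q\in L(p)$ and $q\ge0$.

A *dataset* is a finite list of observations $(p^i,q^i)_{i\in[n]}$ with **pairwise distinct bundles**. A budget may occur more than once. The revealed preference matrix $A$ has entries $a_{ij}:=p^i\cdot q^j-1$, and the *pattern* of the dataset is $\operatorname{sign}(A)$. The dataset is *tie-free* if $a_{ij}\neq0$ for all $i\ne j$.

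**Definition 1.** A *demand function* is a map $x:P\to\mathbb R^m_{\ge}$ with $p\cdot x(p)=1$. A *theory* $T$ is a nonempty set of continuous demand functions. Its *content* $E(T)$ is the set of datasets that lie on the graph of some $x\in T$. The theory is *sign-invariant* if membership in $E(T)$ depends only on the pattern.

**Definition 2.** For $\varepsilon\in\{\pm1\}^n$, a dataset is *$\varepsilon$-acyclic* if the digraph with an arc $i\to j$ whenever $i\ne j$ and $\varepsilon_ia_{ij}\le0$ has no cycle. Equivalently, the observations can be numbered so that $\varepsilon_ia_{ij}>0$ for all $i<j$.

Let $S_+$, $S_-$ and $S_*$ consist of the datasets that are $\varepsilon$-acyclic for $\varepsilon=\mathbf 1$, for $\varepsilon=-\mathbf 1$, and for some $\varepsilon$, respectively. Thus $S_+$ is SARP, which coincides with GARP on tie-free data.

The next proposition adapts the construction of Matzkin and Richter (1991). Multipliers of both signs also appear in Seror (2026). For a continuous, strictly concave $u:\mathbb R^m_\ge\to\mathbb R$, let $x_u(p)$ be its maximizer on $L(p)\cap\mathbb R^m_\ge$. By the maximum theorem, $x_u$ is continuous.

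**Proposition 1.** *A dataset is $\varepsilon$-acyclic if and only if the system*
$$\phi_j<\phi_i+\lambda_ia_{ij}\quad(i\ne j),\qquad \operatorname{sign}\lambda_i=\varepsilon_i\tag{2}$$
*is feasible. The theory consisting of all $x_u$ has content $S_*$. Restricting $u$ to be strictly increasing gives $S_+$, and restricting it to be strictly decreasing gives $S_-$.*

*Proof.* Given (2), numbering by nondecreasing $\phi$ gives $\varepsilon_ia_{ij}>0$ for $i<j$. Given such a numbering, proceed through $i=n,\dots,1$. Choose $\phi_i<\phi_j+\lambda_ja_{ji}$ for all $j>i$, and then choose $\varepsilon_i\lambda_i$ large. This solves (2).

From a solution, with $h(z):=\sqrt{1+|z|^2}-1$, define the strictly concave function
$$u(q):=\min_i\{\phi_i+\lambda_i(p^i\cdot q-1)-\delta h(q-q^i)\}.$$
For small $\delta>0$ we have $u(q^i)=\phi_i$, while $u<\phi_i$ elsewhere on $L(p^i)$. Since $\nabla h$ is bounded, $u$ is also strictly monotone for small $\delta$ when all $\lambda_i$ have the same sign.

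Conversely, number a dataset generated by $x_u$ by nondecreasing utility. No later bundle lies on $L(p^i)$, because the maximizer is unique. No two later bundles lie on opposite sides of $L(p^i)$, because their segment would cross it at utility above $u(q^i)$. Hence the dataset is in $S_*$. If $u$ is monotone, scaling a later bundle onto $L(p^i)$ shows that its side is the one claimed. ∎

## 3. The Four Sign-Invariant Tests

**Theorem 1.** *Let $m\ge3$. A theory $T$ is sign-invariant if and only if $E(T)$ is one of*
$$S_+,\qquad S_-,\qquad S_+\cup S_-,\qquad S_*.$$
*These four classes are distinct, and each is the content of a theory.*

The last three classes contain every two-observation dataset with $a_{12},a_{21}<0$. This gives the following characterization.

**Corollary 1.** *Let $m\ge3$. If a sign-invariant theory rejects one two-observation dataset with $a_{12},a_{21}<0$, then its content is exactly SARP.*

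So no theory with content strictly smaller than SARP can be tested by signs alone. In the other direction, for no $k\ge2$ is "no cycle of length at most $k$" the content of a theory, because longer chordless cycles exist (Lemma 7).

The assumption $m\ge3$ is needed. With two goods, the theory of all continuous demand functions accepts exactly the datasets with distinct budgets, as one sees by interpolating expenditure shares. These are the datasets with no pair $a_{ij}=a_{ji}=0$, so the theory is sign-invariant. It accepts a strict WARP violation on small budgets together with two mutually unaffordable choices on large budgets. Every row of this dataset has both signs, so it is outside $S_*$.

The proof repeatedly takes a dataset from one member of $T$, realizes its pattern in a new geometry, and examines another member through the new dataset. Section 3.1 sets this up. Section 3.2 derives an oriented weak axiom, Section 3.3 excludes longer cycles, and Section 3.4 shows which acyclic patterns must be accepted. Throughout, $m\ge3$ and $T$ is sign-invariant.

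### 3.1. Realizing and Perturbing Patterns

As in Deb and Pai (2014), every $3\times3$ matrix $(b_{ij})$ with zero diagonal and entries greater than $-1$ is the matrix of the dataset
$$q^j=e_j,\qquad p^i=(1+b_{i1},\,1+b_{i2},\,1+b_{i3},\,1,\dots,1),\tag{3}$$
where $e_j$ is the $j$th unit vector. For larger patterns we change coordinates.

**Lemma 1.** *Let $k\le m$. Take finitely many points $z^j\in\mathbb R^k$ and affine functions $\ell_i$ on $\mathbb R^k$ that strictly increase along a common vector $v$. Then there are an affine surjection $\pi:\mathbb R^m\to\mathbb R^k$, positive bundles $q^j$ with $\pi(q^j)=z^j$, budgets $p^i$, and numbers $\kappa_i>0$ such that*
$$\ell_i(\pi(q))=\kappa_i(p^i\cdot q-1)\quad\text{for all }q\in\mathbb R^m.$$

*Proof.* Choose a rank-$k$ matrix $M$ whose $m$ columns are close to $v$, and points $y^j$ with $My^j=z^j$. Put $\pi(q):=M(q-c\mathbf 1)$ and $q^j:=y^j+c\mathbf 1$. Each $\ell_i\circ\pi$ has a positive gradient. For large $c$, its constant term is negative and every $q^j$ is positive. ∎

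A *configuration* is a finite family $(\ell_i,z^i)$, where the $z^i\in\mathbb R^m$ are distinct, $\ell_i(z^i)=0$, and the affine functions $\ell_i$ strictly increase along a common $v$. It is *accepted* if $(\operatorname{sign}\ell_i(z^j))$ is the pattern of a dataset in $E(T)$.

At an accepted configuration we can *query* any finite set of further hyperplanes. Move $v$ slightly so that it is parallel to none of them, and describe each by an affine function increasing along $v$. Lemma 1 with $k=m$ gives affine coordinates in which the configuration is a dataset and the new hyperplanes are budget hyperplanes. Some $x\in T$ passes through this dataset, and it chooses a point on each queried hyperplane. Different queries may use different coordinates and different members of $T$.

For $x\in T$, write
$$a(p,r):=p\cdot x(r)-1,\qquad H(p):=\{r\in P\mid r\cdot x(p)=1\}.$$
A *pin* is a pair $(p,r)$ with $r\in H(p)$ and $a(p,r)\ne0$. Its *sign* is that of $a(p,r)$. Pins and their signs can be read from the pattern of a dataset.

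**Lemma 2.**

*(a) Finitely many budgets can be perturbed arbitrarily little so that their observations under $x$ are tie-free.*

*(b) If $(p,r)$ is a pin and $p'$ is close to $p$, then $(p',\,r/(r\cdot x(p')))$ is a nearby pin of the same sign.*

*(c) Finitely many pins can be perturbed arbitrarily little into pins whose chosen bundles are pairwise distinct and avoid a given finite set $F$.*

*Proof.* For (a), rescale the budgets one at a time. Each rescaling removes the ties in one row and, if small, preserves all nonzero signs. Part (b) follows from continuity.

For (c), treat the pins in turn. Rescale $p$ so that $L(p)$ misses $F$, and adjust $r$ by (b). Since $x(p)\notin F$, we can move $r$ slightly within $H(p)$ so that $L(r)$ also misses $F$. Then add $x(p)$ and $x(r)$ to $F$. ∎

### 3.2. From Sign Invariance to an Oriented Weak Axiom

Fix $x\in T$.

**Lemma 3.**

*(a) If $a(p,r)=a(r,p)=0$, then $x(p)=x(r)$.*

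*(b) All pins with the same first budget have the same sign.*

*Proof.* (a) Otherwise $T$ accepts the $2\times2$ zero pattern. This is also the pattern of two different choices from one budget, which no function generates.

(b) Otherwise there are three observations with $a_{21}=a_{31}=0$ and $a_{12}<0<a_{13}$. Their bundles are distinct. Realize their pattern by (3), and work with a member $\hat x\in T$ through the new dataset.

The polygonal path from $p^2$ to $\mathbf 1$ to $p^3$ lies in $H(p^1)$. The function $a(p^1,\cdot)$ changes sign along it, so it vanishes at some $r$. By (a), $\hat x(r)=e_1$. Now $r\in[p^j,\mathbf 1]$ for some $j\in\{2,3\}$, so $r_j=1$. Also $p^j_1=1$. Hence $a(r,p^j)=a(p^j,r)=0$, and (a) gives $e_j=e_1$, a contradiction. ∎

Let $\sigma(p)$ be the common sign of the pins with first budget $p$. If there are none, put $\sigma(p):=0$ and call both $p$ and $x(p)$ *flat*.

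**Lemma 4.** *The sets $\{\sigma=1\}$ and $\{\sigma=-1\}$ are open. If $b$ is a flat bundle, every budget $r$ with $r\cdot b=1$ is flat and has $x(r)=b$. The flat bundles are totally ordered coordinatewise, and together with $0$ they form a closed set.*

*Proof.* The first claim is Lemma 2(b), and the second follows from Lemma 3(a). Two incomparable bundles lie on a common budget hyperplane, so they cannot both be flat. If flat bundles $b_k$ converge to $b\neq0$ and $r\cdot b=1$, then $x(r)=\lim x(r/(r\cdot b_k))=b$. Hence $b$ is flat. ∎

Part (a) of the next lemma is the classical reduction of WARP to compensated price changes (Mas-Colell et al. 1995, Proposition 2.F.1).

**Lemma 5.** *Suppose $x(p)\ne x(p')$.*

*(a) If $\eta\in\{\pm1\}$ and $\eta\sigma\ge0$ on $[p,p']$, then $\eta a(p,p')>0$ or $\eta a(p',p)>0$.*

*(b) If a flat bundle $b$ satisfies $p\cdot b>1>p'\cdot b$, then $a(p,p')>0$ or $a(p',p)<0$.*

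*Proof.* For $s\in[0,1]$, put $p_s:=(1-s)p+sp'$ and $g(s):=(p'-p)\cdot x(p_s)$. Then
$$a(p_t,p_s)=(t-s)g(s),\qquad g(0)=a(p',p),\qquad g(1)=-a(p,p').$$
If $g(t)=0$, the whole segment lies in $H(p_t)$, so every nonzero value of $(t-s)g(s)$ has sign $\sigma(p_t)$. We show that a failure of either claim gives $g(0)=g(1)=0$, contradicting Lemma 3(a).

(a) Suppose $\eta g(0)\le0\le\eta g(1)$. At each zero $t$ of $g$ we have $(t-s)\eta g(s)\ge0$ for all $s$. If $g(0)\ne0$, there is a zero $t>0$, and $s=0$ violates this inequality. If $g(1)\ne0$, there is a zero $t<1$, and $s=1$ violates it.

(b) Suppose $g(0),g(1)\ge0$. At the point $s^*\in(0,1)$ with $p_{s^*}\cdot b=1$ we have $g(s^*)=(p'-p)\cdot b<0$. So $g$ has zeros $t<s^*<t'$. Taking $s=s^*$ shows that $\sigma(p_t)=1$ and $\sigma(p_{t'})=-1$. Therefore $(t-1)g(1)\ge0$ and $t'g(0)\le0$, which gives $g(0)=g(1)=0$. ∎

Call $x$ *mixed* if $\sigma$ takes both values $\pm1$.

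**Lemma 6.** *A mixed $x$ has a* peak*, meaning a flat bundle $b$ with $\sigma(p)(p\cdot b-1)\ge0$ for all $p$.*

*Proof.* Let $\sigma(p)=1$ and $\sigma(p')=-1$. By Lemma 4, the segment between them contains a flat budget, say with bundle $b$. The numbers $p\cdot b-1$ and $p'\cdot b-1$ are nonzero and have opposite signs. We claim that
$$p\cdot b>1>p'\cdot b.\tag{4}$$

Suppose instead that $p\cdot b<1<p'\cdot b$. If $x(p)$ and $b$ were incomparable, a budget through both would complete a negative pin at $p$. Hence $b\le x(p)$. Similarly $x(p')\le b$. Thus, for any member of $T$, a failure of (4) implies
$$x(p')\le x(p)\quad\text{and}\quad a(p,p')<0<a(p',p).\tag{5}$$

Take pins at $p$ and $p'$, and make their four bundles distinct by Lemma 2(c), keeping the strict inequalities in (5). Query a hyperplane through $x(p)$ and $x(p')$. In the new coordinates these two bundles lie on a common budget hyperplane, so they are incomparable. The new member of $T$ still has pins of signs $+$ and $-$ at the two budgets. By (5), a flat budget between them must satisfy (4). But the strict inequalities in (5) are part of the pattern, and they contradict Lemma 5(b). This proves (4).

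For each nonflat $p$, let $B_p$ be the set of flat bundles $b$ with $\sigma(p)(p\cdot b-1)\ge0$. In the chain of flat bundles, $B_p$ is an up-set if $\sigma(p)=1$ and a down-set otherwise. Sets of the same kind are nested. Two sets of opposite kinds have a nonempty compact intersection, by (4) and Lemma 4. Hence all the $B_p$ have a common point. ∎

An *orientation* of $x$ is a function $\varepsilon:P\to\{\pm1\}$ of one of the following forms:

- $\varepsilon\equiv1$, if $\sigma\ge0$ everywhere;
- $\varepsilon\equiv-1$, if $\sigma\le0$ everywhere;
- $\varepsilon(p)=1$ exactly when $p\cdot b\ge1$, if $x$ is mixed and $b$ is a peak.

In all cases $\varepsilon=\sigma$ at nonflat budgets. The *positive side* of $p$ is $\{q\mid\varepsilon(p)(p\cdot q-1)>0\}$. Write $p\to r$ if $x(r)\ne x(p)$ and $\varepsilon(p)a(p,r)\le0$. The arc is *strict* if the inequality is strict.

A peak is on the positive side of every budget whose hyperplane misses it. So a budget through the peak has no incoming arc. In particular, $\varepsilon$ is locally constant at every budget on a cycle.

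**Proposition 2.** *The relation $\to$ has no cycle of length two.*

*Proof.* If two budgets have the same orientation $\eta$, then $\eta\sigma\ge0$ between them, and Lemma 5(a) applies. If their orientations differ and neither passes through the peak, Lemma 5(b) applies. ∎

### 3.3. From the Oriented Weak Axiom to Acyclicity

A chordless cycle can be realized so that every choice from one further budget creates a shortcut. Indices $1,\dots,k$ are read cyclically.

**Lemma 7.** *Let $k\ge4$ and $\varepsilon\in\{\pm1\}^k$. There is a dataset with*
$$\varepsilon_ia_{i,i+1}<0,\qquad\varepsilon_ia_{ij}>0\quad(j\ne i,i+1),\tag{6}$$
*together with a budget $p^0$ and numbers $\mu_1,\mu_3>0$, such that*
$$\varepsilon_3(p^0\cdot q-1)=\mu_1\varepsilon_1(p^1\cdot q-1)+\mu_3\varepsilon_3(p^3\cdot q-1)\quad\text{for all }q.\tag{7}$$
*This function is negative at $q^2$ and $q^4$, and positive at every other $q^j$.*

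*Proof.* Let $y^1,\dots,y^k$ be the consecutive vertices of a convex polygon. Let $h_i$ be an affine function that vanishes at $y^i$ and at the midpoint of $[y^{i+1},y^{i+2}]$, and is negative at $y^{i+1}$. It is positive at the remaining vertices.

Choose $\mu>0$ so small that $h_1(y^2)+\mu h_3(y^2)<0$. Then choose $M>0$ so large that $h_1(y^4)+\mu(h_3(y^4)-M)<0$. Lift the vertices to $z^j:=(y^j,t_j)\in\mathbb R^3$, with $t_4:=-\varepsilon_3M$ and all other $t_j:=0$. Put
$$f_i(y,t):=h_i(y)+\varepsilon_i\eta_i(t-t_i),\qquad f_0:=f_1+\mu f_3,$$
where $\eta_3:=1$ and the other $\eta_i\in(0,\mu)$ are sufficiently small. The values $f_i(z^j)$ have the signs in (6). Also $f_0$ is negative at $z^2,z^4$ and positive at the other $z^j$. The functions $\varepsilon_if_i$ and $\varepsilon_3f_0$ all strictly increase with $t$, so Lemma 1 applies. ∎

**Proposition 3.** *For every $x\in T$ and every orientation, the relation $\to$ has no cycle.*

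*Proof.* We first replace a nonstrict arc $p\to p'$ of a cycle by two strict arcs. Proposition 2 gives $\varepsilon(p')a(p',p)>0$. Put $r:=(1-s)p+sp'$, where $s$ is small and has sign $\varepsilon(p)\varepsilon(p')$. The identity
$$(1-s)a(p,r)+s\,a(p',r)=0$$
and continuity show that $p\to r$ is strict. Since $a(r,p')=0$, a small rescaling of $r$ makes $r\to p'$ strict as well.

Now take a shortest strict cycle over all members of $T$ and all orientations. Its length is $k\ge3$. By Lemma 2(a) we may assume that it is tie-free, and then minimality gives (6).

Consider any dataset with this pattern, and any $\hat x\in T$ through it, with orientation $\hat\varepsilon$. If $\hat\varepsilon_{i-1}=\varepsilon_{i-1}$ and $\hat\varepsilon_i=-\varepsilon_i$, then $i-1$ and $i$ form a two-cycle. So on these $k$ budgets either $\hat\varepsilon=\varepsilon$ or $\hat\varepsilon=-\varepsilon$.

**Case 1: $k=3$.** Use (3) with $b_{i,i+1}=-\varepsilon_i/2$ and $b_{i,i-1}=\varepsilon_i/2$. Then $\sum_i\hat\varepsilon_i(p^i-\mathbf 1)=0$. For $p^0:=\mathbf 1$ and $q^0:=\hat x(p^0)$, this gives $\sum_i\hat\varepsilon_ia_{i0}=0$. Either some term is negative or all three vanish. In both cases some $i$ has $\hat\varepsilon_ia_{i0}\le0$ and $q^i\ne q^0$. Since $a_{0i}=0$, we obtain a two-cycle, a contradiction.

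**Case 2: $k\ge4$.** Here $\hat\varepsilon=-\varepsilon$ would make $1$ and $3$ a two-cycle, so $\hat\varepsilon=\varepsilon$. Use the dataset and budget of Lemma 7. The bundle $\hat x(p^0)$ differs from every $q^j$, and (7) gives $1\to0$ or $3\to0$.

If $\hat\varepsilon(p^0)=-\varepsilon_3$, then $0\to1$ and $0\to3$, which creates a two-cycle. So $\hat\varepsilon(p^0)=\varepsilon_3$, and $0\to2$ and $0\to4$ are strict. We obtain one of the cycles
$$3\to0\to2\to3,\qquad 1\to0\to4\to\cdots\to k\to1.$$
Both are shorter than $k$. A small rescaling of the first budget makes the cycle strict, contradicting minimality. ∎

### 3.4. Forcing the Acyclic Patterns

It remains to show that $T$ cannot accept only part of one of the four classes. We build a given acyclic pattern from its worst observation to its best, in steps that leave no freedom in the signs.

A *ladder* is a sequence $(f_i,z^i)_{i\in[N]}$ of nonconstant affine functions and points of $\mathbb R^m$ with
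$$f_i(z^i)=0,\qquad f_i(z^j)>0\quad(i<j),\qquad f_{i+1}(z^i)\le0.$$
It is *strict* if the last inequalities are strict.

**Lemma 8.** *Suppose a dataset satisfies $\varepsilon_ia_{ij}>0$ for $i<j$. Put $g_i(z):=\varepsilon_i(p^i\cdot z-1)$. Then $(g_i,q^i)_{i\in[n]}$ is a subsequence of a strict ladder. If all $\varepsilon_i$ equal $\eta$, the gradients of the ladder can be taken in $\eta P$. This also holds for $m=2$.*

*Proof.* Near $q^n$ there is a full-dimensional simplex on which all $g_i$ are positive. Let $c$ be an interior point of it. We fill the gaps between $i$ and $i+1$ in increasing order.

Let $K$ be the convex hull of the simplex and $q^{i+1},\dots,q^n$. All functions placed up to and including $g_i$ are positive on $K$, and $\min_Kg_{i+1}=0$. Join $\nabla g_i$ to $\nabla g_{i+1}$ by a polygonal path avoiding zero, using a segment if $\varepsilon$ is constant. Subdivide it at points
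$$\nabla g_i=\nu_0,\ \nu_1,\ \dots,\ \nu_R=\nabla g_{i+1},\qquad R\ge1,$$
so that $\nu_r$ and $\nu_{r+1}$ have a common minimizer $y_r$ on the polytope $K$.

Choose $\delta_0>\dots>\delta_{R-1}>0$ so small that all functions already placed are positive on $c+(1+\delta_0)(K-c)$. For $r=0,\dots,R-1$, insert
$$w_r:=c+(1+\delta_r)(y_r-c),\qquad h_r(z):=\nu_r\cdot(z-w_r).$$
The function $h_r$ supports $c+(1+\delta_r)(K-c)$, so it is positive on $K$ and at all later $w_{r'}$. Since $\nu_{r+1}\cdot(y_r-c)<0$, the three remaining requirements also hold:
$$h_0(q^i)=-g_i(w_0)<0,$$
$$h_{r+1}(w_r)=(\delta_r-\delta_{r+1})\,\nu_{r+1}\cdot(y_r-c)<0,$$
$$g_{i+1}(w_{R-1})=\delta_{R-1}\,\nu_R\cdot(y_{R-1}-c)<0.\qquad∎$$

**Lemma 9.** *Take a ladder with $f_{k+1}(z^k)<0$. Suppose that, in some affine coordinates, the sets $\{f_i>0\}$ for $i\le k+1$ are positive sides of budgets under an orientation of $x\in T$. Suppose also that $x$ chooses $z^i$ from the $i$th budget for $i\le k$. Then its choice $z$ from budget $k+1$ satisfies $f_i(z)>0$ for all $i\le k$.*

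*Proof.* Otherwise take the largest $i\le k$ with $f_i(z)\le0$. Then $f_{i+1}(z)>f_{i+1}(z^i)$, so $z\ne z^i$. This gives the cycle $i\to k+1\to k\to\cdots\to i$, contradicting Proposition 3. ∎

Thus replacing $z$ by $z^{k+1}$ does not change the pattern of the first $k+1$ observations.

**Proposition 4.** *Suppose $T$ has no mixed member. If some member has a positive pin, or no member has a negative pin, then $S_+\subseteq E(T)$. The same holds with all signs reversed.*

*Proof.* Extend a dataset in $S_+$ to a strict ladder with positive gradients.

If no member has a negative pin, every member has the orientation $\varepsilon\equiv1$. The first pair of the ladder is accepted because $T$ is nonempty. If the first $k$ pairs are accepted, query the next hyperplane. Lemma 9 shows that the first $k+1$ pairs are accepted.

If some member has a positive pin, translate its two observations by $-M\mathbf 1$ and place them at the start of the ladder. For large $M$ the result is a ladder, strict after its first step, whose first two pairs are accepted. Any member through these pairs has a positive pin and is not mixed, so its orientation is $\varepsilon\equiv1$. The same induction applies. ∎

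In the mixed case, the peak may move from one query to the next and change the orientations. We carry extra observations that confine it.

The *half-space* of a pin $(p,r)$ is the closed side of $L(p)$ that contains $x(r)$. A *cage* is a family of $2m$ pins whose half-spaces have a bounded intersection with nonempty interior, called its *region*. A cage has pins of both signs, since otherwise its region would be unbounded along $\mathbf 1$ or $-\mathbf 1$. So every member of $T$ through a cage is mixed and has its peaks in the region. Being a cage with region inside a given open ball is preserved by small perturbations of the pins.

**Proposition 5.** *If $T$ has a mixed member, then $S_*\subseteq E(T)$.*

*Proof.* We first find a cage in a mixed member. For a nonflat $p$, let $b'$ be the largest flat bundle with $p\cdot b'<1$, or $0$ if there is none. Let $b''$ be the smallest flat bundle with $p\cdot b''>1$. Consider
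$$\{r\in P\mid r\cdot b'<1<r\cdot b''\},$$
omitting the second inequality if no flat bundle has $p\cdot b''>1$. By Lemma 4, this set is well defined and contains no flat budget. It is convex, so $\sigma=\sigma(p)$ on it. It also meets every ray in $P$. Hence every ray contains budgets of both signs. Pins at such budgets on $m$ independent rays form a cage, with the peak in the interior of its region. Make its bundles distinct by Lemma 2(c).

Now extend a given dataset in $S_*$ to a strict ladder $(f_i,z^i)_{i\in[N]}$. Choose a generic $v\in P$, and put $\ell_i:=\pm f_i$, with the sign that makes $\ell_i$ increase along $v$. The original observations then recover their budget functions. All later moves of $v$ are small enough to keep every $\ell_i$ increasing.

We fix the following constants.

- Let $\beta$ be a point near $z^N$ at which all $f_i$ are positive.
- Let $d$ be the least distance from $\beta$ to a hyperplane of the ladder. Put $R:=\max_i|z^i-\beta|$ and $\theta:=d/(4R)$.
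- Fix a basis of unit vectors $\nu_1,\dots,\nu_m$, all within $\theta$ of one unit vector. Choose $\Gamma>2$ so that $\{y\mid|\nu_l\cdot y|\le2\text{ for all }l\}$ lies in the open ball $B(0,\Gamma)$.
- Put $\rho_k:=\rho_0\Gamma^k$, with $\rho_0>0$ so small that $2\rho_N<\theta d$.

We prove by induction that *the pairs $(\ell_i,z^i)_{i\le k}$, together with some cage whose region lies in $B(\beta,\rho_k)$, form an accepted configuration.* The case $k=N$ proves the proposition. For $k=0$, shrink and translate the cage found above.

Assume the claim for $k$. In each query below, the peak lies in $B(\beta,\rho_k)$. So every budget hyperplane that misses this ball has $\beta$ on its positive side.

**Step 1: the next observation.** Query $\{f_{k+1}=0\}$, and let $z$ be the choice. By Lemma 9, $f_i(z)>0$ for $i\le k$. Add $(\ell_{k+1},z)$ to the configuration, perturbing the cage by Lemma 2(c) to keep all bundles distinct. We want to replace $z$ by $z^{k+1}$, but hyperplanes of the cage may separate them. We therefore build a new cage.

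**Step 2: new facets.** Let $u,u'$ be the unit vectors from $\beta$ toward $z,z^{k+1}$. Along the unit normal pointing from $\beta$ to $\{f_{k+1}=0\}$, the component of $u$ is positive and that of $u'$ is at least $d/R$. Hence $|u+u'|\ge4\theta$, and their unit bisector has inner product at least $2\theta$ with each.

Rotate the fixed basis to lie within $\theta$ of this bisector. Then both $\nu_l\cdot(z-\beta)$ and $\nu_l\cdot(z^{k+1}-\beta)$ are at least $\theta d>2\rho_k$. So the $2m$ hyperplanes
$$\nu_l\cdot(y-\beta)=\pm2\rho_k$$
each have $z$ and $z^{k+1}$ strictly on the same side. They miss the closure of $B(\beta,\rho_k)$ and bound a parallelepiped inside $B(\beta,\rho_{k+1})$. Call them $F_1,\dots,F_{2m}$.

Query them, and shift them slightly in turn so that each misses all bundles already present. Add the resulting observations, with choices $y^1,\dots,y^{2m}$. Each $y^j$ is outside the old region, so it is outside the half-space of some old pin. Let $G_j$ be the first budget of that pin, and $c^j$ the bundle chosen there.

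**Step 3: completing the pins.** Since $m\ge3$, there is a hyperplane $W_j$ through $y^j$, $c^j$ and $z$. Query all the $W_j$, and let $w^j$ be the choices. We identify budgets with their hyperplanes.

If $w^j=y^j$, then $G_j\to W_j\to G_j$, which is impossible. Hence $w^j\ne y^j$, and so $W_j\to F_j$. By Proposition 2, $w^j$ is on the positive side of $F_j$, which is the side containing $\beta$. The pairs $(F_j,W_j)$ therefore form a cage with region inside $B(\beta,\rho_{k+1})$.

**Step 4: moving the bundle.** Let $\omega_j$ and $\varphi_j$ be affine functions defining $W_j$ and $F_j$, with $\varphi_j$ positive at $z$ and $z^{k+1}$. Replace $\omega_j$ by $\omega_j+t\varphi_j$, where $t\ne0$ is small and $t\,\omega_j(z^{k+1})\ge0$. The tilted hyperplane still contains $y^j$. Because $\omega_j(z)=0$, it has $z$ and $z^{k+1}$ strictly on the same side. By continuity, the pins persist.

Discard the old cage, and use Lemma 2(c) to make all remaining bundles distinct. Replacing $z$ by $z^{k+1}$ now changes no sign. This proves the claim for $k+1$. ∎

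### 3.5. Proof of the Classification

*Proof of Theorem 1.* Let $T$ be sign-invariant. Proposition 3 gives $E(T)\subseteq S_*$. If $T$ has a mixed member, Proposition 5 gives equality.

Otherwise every member has a constant orientation, so $E(T)\subseteq S_+\cup S_-$. If pins of both signs occur in $T$, Proposition 4 gives equality. If no negative pin occurs, every member has the orientation $\varepsilon\equiv1$, and Propositions 3 and 4 give $E(T)=S_+$. If no positive pin occurs, they give $E(T)=S_-$.

Conversely, the four classes are defined by signs. Proposition 1 realizes three of them, and the union of the two monotone theories realizes $S_+\cup S_-$. To see that they differ, use (3). A pair with $a_{12},a_{21}>0$ lies in $S_+\setminus S_-$, and a pair with $a_{12},a_{21}<0$ lies in $S_-\setminus S_+$. A triple with $a_{12},a_{13},a_{21}>0$ and $a_{23},a_{32}<0$ lies in $S_*$ but in neither $S_+$ nor $S_-$. ∎

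## 4. Tie-Free Data and the Houtman–Maks Index

In this section $m\ge2$, all datasets are tie-free, and $i\to j$ means $a_{ij}<0$. Let $\tau(D)$ be the least number of observations whose deletion leaves GARP satisfied, so that $\mathsf{HM}(D)=1-\tau(D)/n$. A budget is *new* for $D$ if its hyperplane contains no bundle of $D$.

If invariance is required only on tie-free data, the theory of all continuous demand functions qualifies. The next theorem shows that every qualifying theory other than utility maximization accepts the lowest possible HM index.

**Theorem 2.** *Let $m\ge2$, and let $T$ be a theory whose acceptance of a tie-free dataset depends only on the pattern. Then exactly one of the following holds.*

1. *The tie-free datasets accepted by $T$ are exactly those satisfying GARP.*
2. *For every $n$, $T$ accepts a dataset of $n$ observations with $a_{ij}<0$ for all $i\neq j$, and hence with HM index $1/n$.*

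We next characterize the index itself.

**Theorem 3.** *Let $m\ge2$. The function $\tau$ is the only nonnegative real function $I$ on unordered tie-free datasets, including the empty one, with the following properties.*

1. *(Sign invariance) $I$ depends only on the pattern.*
2. *(Violations accumulate) $I(D\cup D')\ge I(D)+I(D')$ for disjoint $D,D'$ with tie-free union. A pair violating WARP has $I\ge1$.*
3. *(Bounded influence) Adding one observation raises $I$ by at most one.*
4. *(No forced error) For every $D$ and every new budget, some choice from that budget gives a tie-free extension with the same value of $I$.*

### 4.1. Extendable Patterns

Let $\mathcal G$ be a set of patterns of tie-free datasets on $m$ goods. Assume that it contains the one-observation pattern and is closed under relabeling and deletion. Call it *extendable* if, for every dataset with pattern in $\mathcal G$ and every new budget, some choice gives a pattern in $\mathcal G$ once off-diagonal zeros are read as negative.

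**Proposition 6.** *If $\mathcal G$ is extendable and contains no two-cycle, then it consists of exactly the acyclic tie-free patterns on $m$ goods.*

*Proof.* Suppose that cycles occur in $\mathcal G$. A shortest one is chordless, of length $k\ge3$. For $m=2$ this is impossible, because a two-good dataset with a cycle has a two-cycle (Rose 1958; see also Boodaghians and Vetta 2015, Lemma 3.1). So let $m\ge3$.

If $k=3$, use (3) with $b_{i,i+1}=-1/2$ and $b_{i,i-1}=1/4$. Let $p^0$ be the average of the three budgets. Then $a_{0j}=-1/12$ for all $j$, while every choice has $\sum_ia_{i0}=0$. A two-cycle is forced. This is essentially the empty-demand phenomenon of Aguiar et al. (2025). If $k\ge4$, Lemma 7 with $\varepsilon=\mathbf 1$ forces a shorter cycle. So all patterns in $\mathcal G$ are acyclic.

Conversely, extend an acyclic tie-free dataset to a strict ladder with positive gradients. Perturb the gradients to remove ties, and realize the ladder as a dataset by Lemma 1. Suppose its first $k$ observations have their pattern in $\mathcal G$, and extend at budget $k+1$. The extension is acyclic and contains the path $k+1\to k\to\cdots\to1$. So no arc enters $k+1$, and the extension has the pattern of the first $k+1$ observations. Induction completes the proof. ∎

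### 4.2. Proof of the Dichotomy

*Proof of Theorem 2.* The tie-free patterns accepted by $T$ are extendable. Indeed, take the choice of a member through the dataset. If some $a_{i0}$ is zero, scale $p^i$ down slightly and use continuity. So if $T$ accepts no two-cycle, Proposition 6 gives the first alternative.

Otherwise, for some $n\ge2$, a member $x$ has $n$ observations with $a_{ij}<0$ for all $i\ne j$. We find one more. On the probability simplex $\Delta\subset\mathbb R^n$, define
$$p(w):=\sum_iw_ip^i,\qquad g_i(w):=p^i\cdot x(p(w)),\qquad F(w):=\operatorname{proj}_\Delta(w+g(w)).$$
At the vertex $e_i$ we have $g_i>g_j$ for all $j\ne i$. Hence $F\equiv e_i$ near $e_i$, and each vertex is an isolated fixed point of index one. For a continuous self-map of a simplex with finitely many fixed points, the indices sum to one (Granas and Dugundji 2003). So $F$ has a fixed point $w$ that is not a vertex.

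The projection inequality gives $g_i(w)\le\sum_jw_jg_j(w)=1$, that is, $a(p^i,p(w))\le0$ for all $i$. Also $a(p(w),p^i)=\sum_jw_ja_{ji}<0$, since $w\ne e_i$. Scaling $p^1,\dots,p^n$ down slightly makes all these inequalities strict. Induction gives the second alternative. ∎

### 4.3. Proof of the Index Characterization

*Proof of Theorem 3.* Properties 1–3 are immediate for $\tau$. For property 4, Proposition 1 gives a strictly increasing, strictly concave utility that generates a largest GARP subset. Take its choice from the new budget. Move this choice slightly among the nonnegative points of that hyperplane to remove all ties. No weak revealed preference is created, so $\tau$ is unchanged.

Now let $I$ have the four properties. By property 2, $I$ is monotone under inclusion and $I(\emptyset)=0$. Proposition 6 applies both to $\{I=0\}$ and to $\{I<1\}$. Hence $I=0$ on acyclic datasets and $I\ge1$ on all others. Property 3 now gives $I\le\tau$. Property 2 shows that $I$ is at least the number of cycles in any vertex-disjoint family.

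Fix $D$. By property 4, we can append an infinite sequence of observations whose budgets visit every nonempty open subset of $P$ infinitely often, without changing $I$ at any finite stage. The enlarged data therefore contain at most $I(D)$ disjoint cycles.

For an observation $i$ of $D$, let $C_i$ be the convex hull of all limits of appended bundles along subsequences whose budgets tend to $p^i$. It is a nonempty compact subset of $L(p^i)$. Call $i$ *regular* if $q^i\in C_i$.

Suppose $i$ is not regular. We use the perturbation argument of Minty (1962). By separation within $L(p^i)$, there is a closed ball $V\subset\mathbb R^m$ of positive radius such that
$$h\cdot q^i<0<h\cdot c\qquad\text{for all }h\in V,\ c\in C_i.$$
There is a subsequence of appended observations $(p,q)$ with $p=p^i+th$, where $h\in V$ and $t\downarrow0$. Eventually along it,
$$p\cdot q^i-1=t\,h\cdot q^i<0,\qquad p^i\cdot q-1=-t\,h\cdot q<0.$$
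Thus $i$ forms two-cycles with infinitely many appended observations. Choosing distinct partners shows that at most $I(D)$ observations of $D$ are not regular.

Suppose the regular observations contain a cycle. For each arc $i\to j$ on it, $p^i\cdot q^j<1$ and $q^j\in C_j$. So one of the limits $c^j$ generating $C_j$ satisfies $p^i\cdot c^j<1$. Any appended observations sufficiently close to the pairs $(p^j,c^j)$ then form a cycle. This gives infinitely many disjoint cycles, a contradiction.

Deleting the nonregular observations therefore restores GARP, and $\tau(D)\le I(D)$. ∎

## 5. Conclusion

With at least three goods, the sign invariance behind the combinatorial Afriat inequalities nearly determines the model being tested. For continuous, single-valued demand and datasets with distinct bundles, only four tests are possible, and rejecting one strict WARP violation selects SARP. On tie-free data, sign invariance and three further axioms select the HM index. We have not classified demand correspondences, or the theories in the second alternative of Theorem 2.
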